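# A Sharp Threshold for Sorting by Reversals through Branch-and-Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the branch-and-price algorithm of Caprara, Lancia and Ng for sorting an unsigned permutation of $n$ elements by reversals. The algorithm branches on the signs of elements and prunes with one of two linear programming relaxations of an alternating-cycle packing problem. Our results concern random inputs and hold with probability tending to one.

For permutations produced by $\kappa n$ random reversals, with $\kappa$ fixed, there is a sharp threshold at $\kappa=1/2$. Below it, both linear programming bounds equal the reversal distance, and best-first search needs at most $n^{1+o(1)}$ nodes, whichever elements it branches on. Above it, every search tree has at least $2^{(\theta^2/2-o(1))n}$ nodes, where $\theta>0$ solves $\theta=1-e^{-2\kappa\theta}$.

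For a uniformly random permutation, both relaxations have value $(2+o(1))n/\log_2 n$, asymptotically twice the integer optimum, and the smallest search tree has $2^{n/2+o(n)}$ nodes. The lower bounds on tree size allow any choice of branching elements, any node order and any heuristic, but no cutting planes.

**Key words:** sorting by reversals, branch-and-price, alternating cycles, integrality gap, phase transition.

**AMS subject classifications:** 68Q25, 90C57, 05C80, 60C05.

## 1 Introduction

An integer programming formulation is usually judged by experiment. If the bound from its *Linear Programming* (LP) relaxation is close to the optimum on the instances tried, one expects small search trees on similar instances of larger size. In this paper we determine when this expectation is correct for a well-known *Branch-and-Price* (B&P) algorithm from computational biology.

*Sorting By Reversals* (SBR) asks for the least number $d(\pi)$ of interval reversals that turn a permutation $\pi$ of $\{1,\dots,n\}$ into the identity. It models the comparison of two gene orders when gene orientations are unknown. SBR is NP-hard [3], whereas its signed version is polynomial [10]. It can therefore be solved by enumerating signs [11].

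Caprara, Lancia and Ng [5] prune this enumeration with a fractional packing of alternating cycles. They consider two LP relaxations, the weaker of which is much faster to solve. They test them on uniformly random permutations and on permutations generated by random reversals, and find the bounds very close to each other and to the optimum. They suggest looking for an explanation in the expected gap between the two bounds on a random permutation.

We analyze both of their random models. After $\kappa n$ random reversals with $\kappa<1/2$, even the weaker bound is exact with high probability, and the algorithm takes polynomial time. For every fixed $\kappa>1/2$, it needs exponentially many nodes, whichever signs it branches on. For uniformly random permutations, the expected gap between the two bounds is $o(n/\log n)$. However, both miss the optimum by $(1+o(1))n/\log_2 n$, and the smallest search tree has $2^{n/2+o(n)}$ nodes.

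Earlier probabilistic work on SBR concerns the *integer* cycle bound of [1, 14]. Bafna and Pevzner [1] showed that the expected maximum number of cycles for a random permutation is $O(n/\log n)$. Caprara [4] showed that the integer bound is almost always exact. Berestycki and Durrett [2] found a phase transition at $n/2$ reversals in the *value* of the cycle bound for signed permutations. We use their coupling with a random graph and their idea of counting short fragments.

For other problems, Frieze and Pegden [9] proved an $e^{\Omega(n/\log^6 n)}$ lower bound for branch-and-bound with the Held–Karp relaxation on random Euclidean instances. Positive average-case results for branch-and-bound and for B&P appear in [6, 7].

The main difficulty here is that a branching rule sees the whole input. We must therefore control exponentially many LPs at once. We do so by proving that a random 4-regular graph of the relevant kind has a large fractional packing except with *superexponentially* small probability. This may be compared with the theorem of Linial and Simkin [15] that, for $c<1$, at least an exponentially small fraction of the $k$-regular graphs have girth at least $c\log_{k-1}n$.

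Section 2 describes the algorithm and states the results. Section 3 proves the packing theorem. Section 4 treats uniformly random permutations, and Sections 5 and 6 treat the two sides of the threshold. Section 7 compares the results with the experiments of [5].

## 2 Breakpoint Graphs, Relaxations and Search Trees

Logarithms are to base 2, $N=n+1$, and *whp* means with probability tending to 1.

### 2.1 The two relaxations

Each element $i$ has two *extremities* $i^-$ and $i^+$, joined by the *chord* of $i$. We add two extremities $0^+$ and $N^-$. For $0\le i\le n$, the grey edge joining $i^+$ to $(i+1)^-$ is called *slot* $i$.

Given a signing $\sigma$ of $\pi$, list $0^+$, then the extremities of $\pi_1,\dots,\pi_n$, then $N^-$. Here $i^-$ precedes $i^+$ exactly when $i$ is positive. Black edges join consecutive extremities that belong to different elements. The black and grey edges form a union $\Gamma(\sigma)$ of cycles, whose number is $\mathrm{cyc}(\sigma)$.

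Flipping the sign of $i$ interchanges the black edges at $i^-$ and $i^+$. A reversal replaces two black edges by two others on the same four extremities. If the two edges lie in different cycles, these merge. Otherwise their cycle splits in two or stays in one piece.

**Remark 1** *A perfect matching of the extremities is the black matching of a signed permutation exactly when it forms one cycle with the chords and the extra chord $0^+N^-$. The fraction of perfect matchings that form one cycle with a given one is $2^nn!/(2n+1)!!\ge 1/N$.*

For a set $U$ of elements, $\Gamma(\sigma)/U$ is obtained by identifying $i^-$ with $i^+$ for all $i\in U$. It does not depend on the signs in $U$.

An *alternating cycle* is a closed walk that alternates colors and repeats no edge. For a bicolored graph $G$, let
$$\nu(G)=\max\Big\{\sum_C x_C:\ x\ge0,\ \sum_{C\ni e}x_C\le1\text{ for all edges }e\Big\},$$
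where $C$ ranges over the alternating cycles. Define $\tilde\nu(G)\ge\nu(G)$ in the same way with all closed alternating walks, counting edges with multiplicity. (The form used in [5] has only minimal walks and is written with equations, but has the same value.) By duality, each value is the least total of nonnegative edge weights under which every permitted $C$ weighs at least 1. Identifying nodes cannot decrease either value.

An *adjacency* is a pair $i,i+1$ of neighbors in $(0\ \pi_1\dots\pi_n\ N)$. Let $a$ be the number of adjacencies and $b(\pi)=N-a$. A *singleton* is an element in no adjacency. The other elements have *canonical* signs, which turn every adjacency into a cycle with two edges.

Let $\tau$ assign signs to some singletons, and let $U$ be the set of unsigned singletons. Put $G_\tau=\Gamma(\sigma)/U$, where $\sigma$ extends $\tau$ and the canonical signs. This is the breakpoint graph used in [5], together with $a$ isolated two-edge cycles. The two LP bounds at $\tau$ are $N-\nu(G_\tau)$ and $N-\tilde\nu(G_\tau)$.

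When no singleton is signed, we write these bounds as $b(\pi)-c^*(\pi)$ and $b(\pi)-\tilde c(\pi)$. The corresponding integer optimum is $c(\pi)$. Thus $c(\pi)+a$ is the maximum of $\mathrm{cyc}(\sigma)$ over the signings that extend the canonical signs.

**Theorem 1** *([1], [14], [4]) For every $\pi$,
$$d(\pi)\ge b(\pi)-c(\pi)\ge N-\max_\sigma \mathrm{cyc}(\sigma).$$
For uniformly random $\pi$, whp $d(\pi)=b(\pi)-c(\pi)$.*

### 2.2 The algorithm

The nodes of the search tree are partial signings $\tau$. If all singletons are signed, the subproblem is solved exactly. Otherwise the node is fathomed if its LP bound, rounded up, is at least the value of the best known solution. If it is not fathomed, an unsigned singleton is chosen and both of its signs are tried.

We use two facts from [5]. Each node can be processed in polynomial time. Moreover, some signing of all the singletons has optimal value $d(\pi)$, and its LP bounds are at most $d(\pi)$.

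A *run* may use either LP, any choice of branching singletons, any node order and any source of feasible solutions. It is *best-first* if, as in [5], it always selects an open node whose parent has the smallest bound. A node is *promising* if its bound is at most $d(\pi)$. Ancestors of promising nodes are promising. A node whose bound is at most $d(\pi)-1$ is never fathomed.

**Lemma 1** *A best-first run with $P$ promising nodes has at most $4P+3$ nodes.*

**Proof.** Until an optimal solution is known, some open node can be extended to an optimal signing and is therefore promising. So every non-root node selected in this phase has a promising parent. Afterwards, only promising nodes are branched on. Hence at most $2P+1$ nodes are branched on. □

### 2.3 The results

A random reversal acts on a uniformly chosen interval, or equivalently on a uniformly chosen pair of black edges. We allow intervals of length one. Forbidding them in $O(n)$ steps conditions on an event of probability bounded away from zero, so it does not affect the results.

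**Theorem 2** *Fix $\kappa>0$, and let $\pi$ be obtained from the identity by $\lfloor\kappa n\rfloor$ independent random reversals.*

*(i) If $\kappa<1/2$, then whp
$$d(\pi)=b(\pi)-c^*(\pi)=b(\pi)-\tilde c(\pi),$$
and every best-first run has at most $n^{1+o(1)}$ nodes.*

*(ii) If $\kappa>1/2$, let $\theta>0$ solve $\theta=1-e^{-2\kappa\theta}$. Then whp both root bounds are at most $d(\pi)-(\theta^2-o(1))n/\log n$, and every run has at least $2^{(\theta^2/2-o(1))n}$ nodes.*

**Theorem 3** *Let $\pi$ be uniformly random.*

*(i) Both $c^*(\pi)$ and $\tilde c(\pi)$ are $(2+o(1))n/\log n$, whp and in expectation. Whp both are $(2+o(1))\,c(\pi)$.*

*(ii) Whp the tree of every run contains the complete binary tree of depth $(1/2-o(1))n$.*

*(iii) Whp a best-first run that always branches on the smallest unsigned singleton has at most $2^{n/2+o(n)}$ nodes.*

## 3 Large Fractional Packings Survive Every Partial Signing

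A *frame* $\Gamma$ is a 2-regular multigraph on $2m$ *points*, in which one edge end at each point is black and the other is grey. Its edges are called *arcs*. Given a perfect matching $M$ of the points, whose pairs we call chords, $\Gamma/M$ is the 4-regular multigraph obtained by contracting the chords. A walk is alternating if it enters and leaves each node through ends of different colors. We define $\nu$ as before.

**Theorem 4** *For all $\varepsilon,K>0$, all sufficiently large $m$ and every frame $\Gamma$ on $2m$ points, a uniformly random $M$ satisfies
$$\Pr\big(\nu(\Gamma/M)<(2-\varepsilon)m/\log m\big)\le e^{-Km}.$$*

The idea is that an alternating walk has two continuations at each node, so it spreads over a linear part of the graph in about $\log m$ steps. We show that it can do so at nearly the average cost per step, whatever the dual weights are. A chord kept in reserve then closes a light cycle.

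Fix $0<\varepsilon\le1/2$ and put
$$\Lambda=(1+\varepsilon)^5\log m,\qquad g=(\log m)^{1/3}.$$
Since $\varepsilon$ is arbitrary, it suffices to bound $\Pr(\nu<2m/\Lambda)$. The cycles of $\Gamma$ are disjoint alternating cycles, so we may assume that there are at most $m/g^2$ of them.

A weighting of the arcs is *admissible* if its values are nonnegative multiples of $\varepsilon$ with total at most $2(1+\varepsilon)m$. There are $e^{O(m)}$ admissible weightings. If $\nu<2m/\Lambda$, then scaling and rounding up a dual solution gives an admissible weighting in which every alternating cycle weighs more than $\Lambda$.

### 3.1 Three properties of random chords

For $W\subseteq M$, let $G_W$ be obtained by suppressing the points of $W$, discarding cycles left without points, and contracting $M\setminus W$. Weights add up when arcs are joined.

Given a weighting, call a pair $p,q$ of points of $W$ *idle* if contracting $pq$ and $M\setminus W$ in $\Gamma$ produces no alternating cycle of weight at most $\Lambda$. This does not depend on how $W$ pairs its points.

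**Lemma 2** *For all $K,\delta>0$ there are $\gamma,\eta>0$ such that, for large $m$, the following hold simultaneously for all $W\subseteq M$ with $|W|\le m/2$, with probability at least $1-e^{-Km}$.*

*(a) Some set of at most $2m/g$ nodes meets all cycles of $G_W$ of length at most $g$, alternating or not.*

*(b) After deleting at most $\delta m$ nodes from $G_W$, every set of $s\le\gamma m$ nodes spans at most $(1+\delta)s$ arcs.*

*(c) For every admissible weighting and every set $Q$ of points of $W$ containing at most $\eta m^2$ idle pairs, fewer than $\delta m$ of these pairs are chords.*

**Proof.** We may assume $\delta<1$. At the cost of a factor $4^m$, fix the point set of $W$. Then $W$ and $M\setminus W$ are independent uniform matchings. A uniform matching of $2r$ points contains $j$ given disjoint pairs with probability at most $(r-j)!/r!\le(e/r)^j$. For $M\setminus W$ this is at most $(2e/m)^j$.

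(a) A cycle of length at most $g$ that is not a cycle of the frame consists of $j\ge1$ paths of the frame joined by $j$ chords. It has at most $(4m)^j2^g$ possible descriptions. Node-disjoint cycles use disjoint chords. So the expected number of sets of $t=\lceil m/g^2\rceil$ such cycles, pairwise node-disjoint, is at most $e^{O(gt)}/t!=e^{-\omega(m)}$. If there is no such set, the nodes of a maximal family of disjoint short cycles satisfy (a).

(b) Take a maximal family of disjoint sets, each of size at most $\gamma m$, that violate the bound. Let $s$ be their total size. If $s\le\delta m$, delete them.

Otherwise, group the sets into at most $2/\gamma$ classes of at most $2\gamma m$ nodes each. The $2s$ points, together with the more than $(1+\delta)s$ arcs inside the classes, form fewer than $(1-\delta)s$ paths and at most $m/g^2$ cycles. For large $m$, these are at most $(1-\delta/2)s$ pieces. Choose the points and arcs, assign the pieces to classes, and pair the points within each class. The total probability of all such configurations is at most
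$$16^m\,(2/\gamma)^{(1-\delta/2)s}\,(4\gamma m)^s\,(2e/m)^s\le(256e)^m\gamma^{\delta^2m/2}.$$
This is small enough when $\gamma$ is small.

(c) There are $e^{O(m)}$ choices for $Q$ and the weighting. Fix them and condition on $M\setminus W$. The probability that $j=\lceil\delta m\rceil$ of the idle pairs are chords is at most
$$(e\eta m^2/j)^j(e/j)^j\le(e^2\eta/\delta^2)^j.$$
This is small enough when $\eta$ is small. □

Suppose from now on that $\Pr(\nu<2m/\Lambda)>e^{-Km}$ for some frames with arbitrarily large $m$. Apply Lemma 2 with $\delta=1/j$ and $K+j$, for $j=1,2,\dots$. The failure probabilities add up to less than $e^{-Km}$. We can therefore choose a sequence of graphs $G=\Gamma/M$ and admissible weightings $w$ such that:

- every alternating cycle of $G$ weighs more than $\Lambda$;
- for every $\delta>0$ there are $\gamma,\eta>0$ for which (a)–(c) hold when $m$ is large.

We derive a contradiction. Until the end of Section 3.4, limits, $o(\cdot)$ and "for large $m$" refer to a fixed free ultrafilter on this sequence. Inequalities are asserted for large $m$, once the constants have been fixed.

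A *state* is an arc with a direction. Suppose that a state $x$ arrives at the point $p$ of a chord $pq$. Let $T_0x$ and $T_1x$ be the states that leave $p$ and $q$, respectively, through the end of the opposite color. Both $T_0$ and $T_1$ are permutations of the states.

Let $y(p)$ be the state of $G$ that enters $p$ through its black end. For a set $B$ of states, let $\mathrm{in}(B)$ be the set of chords $pq$ with $y(p),y(q)\in B$. Put $\rho=\varepsilon/4$.

**Lemma 3** *There are sets $W$ of at most $2\rho m$ nodes of $G$, spanning no arc, such that $|T_0B\setminus B|=o(m)$ implies
$$|W\cap\mathrm{in}(B)|\ge(\rho/2)\,|\mathrm{in}(B)|-o(m).$$*

**Proof.** Mark nodes independently with probability $\rho$. Let $W$ consist of the marked nodes with no loop and no marked neighbor. Then $|W|\le2\rho m$ whp. By (a), only $o(m)$ nodes have loops, and every other node lies in $W$ with probability at least $\rho/2$.

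One mark affects at most five nodes. By the bounded differences inequality, for fixed $B$ the count falls $\zeta m$ below its mean with probability at most $e^{-2\zeta^2m/25}$.

A set $B$ is determined by the places where membership changes along the orbits of $T_0$, together with one bit per orbit. So there are $e^{(O(\beta\log(1/\beta))+o(1))m}$ sets with $|T_0B\setminus B|\le\beta m$. For each $\zeta$, a union bound applies when $\beta$ is small. Now let $\zeta$ tend to zero slowly. □

The chords of $W$ are our reserve. In the next two subsections we work in $H=G_W$. Its state set $\Omega$ satisfies $2m\le|\Omega|\le4m$, and its average weight is at most $(1+\varepsilon)/(1-2\rho)\le(1+\varepsilon)^2$.

Let $Z_0$ be the set of states whose arc weighs more than $g$ or meets the node set given by (a). Then $|Z_0|=o(m)$.

### 3.2 Expansion

A *$k$-walk* is a sequence of states $x_0,\dots,x_k$ with $x_{i+1}\in\{T_0x_i,T_1x_i\}$. It never backtracks. Each state starts $2^k$ such walks and ends $2^k$ of them. We write $X_0,\dots,X_k$ for a uniformly random $k$-walk. Each $X_i$ is uniform on $\Omega$.

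**Lemma 4** *For all $k$ and $\delta>0$ there are $\gamma\in(0,1)$ and $Z\supseteq Z_0$, with $|Z|\le\delta m$, such that the following holds. If $S\subseteq\Omega$, $|S|\le\gamma m$ and $2^{-k}\le\beta\le1$, then any family of at least $\beta2^k|S|$ $k$-walks that start in $S$ and avoid $Z$ has at least $\beta^22^k|S|/16$ distinct last states.*

**Proof.** Apply (b) with a small $\delta'$. Let $Z$ consist of $Z_0$ and the states that meet a deleted node.

The walks cover a subgraph with $v\le(k+2)2^k|S|$ nodes. For small $\gamma$, property (b) applies to each of its components. A component that contains a cycle has more than $g$ nodes. Hence removing at most $(\delta'+1/g)v$ arcs leaves a forest. Each arc lies on at most $2(k+1)2^k$ walks. If $\delta'$ is small in terms of $k$, at most $|S|/4\le\beta2^k|S|/4$ walks use a removed arc. Discard them.

Root each tree of the forest. Every remaining walk first goes up and then goes down. Put $j=\lceil\log(4/\beta)\rceil$. If $j\le k$ and $x_j$ goes up, then $x_0$ determines $x_0,\dots,x_j$. There are at most $2^{k-j}|S|\le\beta2^k|S|/4$ such walks, and we discard them too.

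In each walk that is left, $x_k$ determines all $x_i$ with $i\ge j$. So at most $2^j\le8/\beta$ of these walks share a last state. At least $\beta2^k|S|/2$ walks are left, and the bound follows. □

**Lemma 5** *For every $\delta\in(0,1)$ there are $k_0$ and $\gamma_0>0$ such that, for all $k\ge k_0$ and all disjoint sets $S_1,S_2,\dots\subseteq\Omega$ of size at most $\gamma_0m$,
$$\sum_i\Pr(X_0\in S_i,\ X_k\in S_i)\le\delta.$$*

**Proof.** Put $\beta=\delta/3$ and choose $k_0$ with $\beta^32^{k_0}>16$. Take $\gamma_0$ and $Z$ from Lemma 4 for $k_0$-walks, with $(k_0+1)|Z|\le\beta|\Omega|$.

Let $S_i'$ be the set of states from which a random $(k-k_0)$-walk ends in $S_i$ with probability at least $\beta$. The transition matrix is doubly stochastic, so $|S_i'|\le|S_i|/\beta$. By Lemma 4, at most a fraction $\beta$ of the $k_0$-walks from $S_i$ avoid $Z$ and end in $S_i'$.

A walk counted in the sum either meets $Z$ within $k_0$ steps, or avoids $Z$ during these steps and has $X_{k_0}\in S_i'$, or has $X_{k_0}\notin S_i'$. Each case contributes at most $\beta$. □

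### 3.3 Light walks between almost all pairs

**Lemma 6** *There are sets $A\subseteq\Omega$ with $|A|/|\Omega|\to\alpha>0$ and the following properties.*

*(i) $|T_0A\setminus A|+|T_1A\setminus A|=o(m)$.*

*(ii) For every $\beta>0$ and every sufficiently large fixed $k$, all but a fraction $\beta$ of the $k$-walks from $A$ end in $A$ and satisfy $w(x_1)+\dots+w(x_k)\le(1+\varepsilon)^3k$.*

*(iii) For all $\gamma,\eta>0$ there is $r$ such that, for every $B\subseteq A$ with $|B|\ge\gamma m$, all but $\eta m$ states of $A$ can be reached from $B$ in at most $r$ steps. The same holds for reaching $B$.*

**Proof.** The ultraproduct of the sets $\Omega$ carries the Loeb probability measure [16, 8]. The measure of a sequence of subsets is the limit of their densities, and every measurable set agrees with such a sequence up to a null set. The maps $T_0,T_1$ preserve this measure. By Fatou's lemma, the limit of $w$ has integral at most $(1+\varepsilon)^2$.

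The $\sigma$-algebra of sets invariant under both maps is purely atomic. Indeed, a nonatomic part of measure $\delta>0$ could be split into finitely many invariant sets of arbitrarily small measure. This would contradict Lemma 5 applied with $\delta/2$. Hence there is an atom $A$ on which the mean weight is at most $(1+\varepsilon)^2$. Its invariance gives (i).

The random ergodic theorem [13] states that, if the two maps have no nontrivial common invariant set, then the averages of an integrable function along the random walk converge almost surely to its mean. Applied on $A$, this gives (ii).

If (iii) failed, a diagonal choice would give a set $B\subseteq A$ of positive measure such that the states reachable from $B$ in finitely many steps miss a part of $A$ of positive measure. The set of these states is mapped into itself by $T_0$ and $T_1$, so it is invariant up to a null set. This contradicts the fact that $A$ is an atom. The argument for the inverse maps is the same. □

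**Lemma 7** *For all but $o(m^2)$ pairs $(x,y)\in A\times A$, there is a walk from $x$ to $y$ that repeats no arc and weighs at most $\Lambda$.*

**Proof.** *Constants.* Take $k_0,\gamma_0$ from Lemma 5 with $\delta=\alpha/4$. Put $J=\lceil8/\gamma_0\rceil$ and $\beta=1/(20J)$. Choose $k\ge k_0$ so large that Lemma 6(ii) holds with $\beta/2$ and
$$\Delta:=\lfloor\beta^22^k/16\rfloor\ge2^{k/(1+\varepsilon)}.$$
Take $\gamma$ and $Z$ from Lemma 4 for this $k$, with $(k+1)|Z|\le\beta|A|/2$.

A $k$-walk is *good* if it starts and ends in $A$, avoids $Z$, and satisfies the weight bound of Lemma 6(ii). At most $\beta2^k|A|$ walks from $A$ are not good.

*A core.* Repeatedly delete from $A$ a state that has fewer than $\beta2^k$ good walks to undeleted states. Suppose that all states are deleted, and order them by time of deletion.

For an initial segment $I$ of this order, at most $2\beta2^k|A|$ walks start in $I$ and end outside it. Equally many start outside $I$ and end in it. Cut the order into $J$ blocks of nearly equal size, each of size at most $\gamma_0m$. At most $4J\beta2^k|A|=2^k|A|/5$ walks from $A$ end outside the block where they start. So the sum in Lemma 5 is at least $4\alpha/5-o(1)$, a contradiction.

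Thus there is a nonempty set $C\subseteq A$ in which every state has at least $\beta2^k$ good walks to $C$.

*Trees.* Fix $x\in C$ and put $S_0=\{x\}$. Suppose that $S_i\subseteq C$ and $|S_i|\le\gamma m$. By Lemma 4, each $S\subseteq S_i$ reaches at least $\Delta|S|$ states of $C$ by good walks. By Hall's theorem, we can give each state of $S_i$ exactly $\Delta$ children in $C$, reached by good walks, so that all the children are distinct. Let $S_{i+1}$ be the set of children.

Stop at the first $h$ with $\Delta^h>\gamma m$. Then $|C|>\gamma m$ and $kh\le(1+\varepsilon)\log m+k$. So the walk from $x$ to each leaf weighs at most $(1+\varepsilon)^4\log m+O(g)$.

*Avoiding repetitions.* Fix $\eta>0$, and take $r$ from Lemma 6(iii) for $\gamma/2$ and $\eta$. Consider a leaf with line of descent $Y_0=x,Y_1,\dots,Y_h$. Call it *safe* if the arcs of $Y_i$ and $Y_j$ are at distance more than $2(k+r)$ in $H$ whenever $j-i\ge g/(4k)$.

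For a uniformly random leaf, $Y_j$ given $Y_i$ is uniform on $\Delta^{j-i}$ distinct states. Balls of fixed radius have bounded size. So the fraction of unsafe leaves is $O(h^2\Delta^{-g/(4k)})=o(1)$, uniformly in $x$.

Extend the walk to a safe leaf by at most $r$ steps at each end, avoiding $Z_0$. The result repeats no arc. Indeed, a repetition within $g/2$ steps would give a cycle of length at most $g$ that avoids $Z_0$. A repetition after more than $g/2$ steps would contradict safety, since every position is within $k+r$ steps of some $Y_i$.

*Conclusion.* Only $o(m)$ states are within distance $r+1$ of $Z_0$. Hence all but $\eta m+o(m)$ states of $A$ reach some $x\in C$ in at most $r$ steps while avoiding $Z_0$. The tree of $x$ has at least $\gamma m/2$ safe leaves at distance more than $r+1$ from $Z_0$. From these leaves we reach all but $\eta m$ states of $A$ in at most $r$ further steps.

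The added states weigh $O(g)$ in total, so the resulting walks weigh at most $\Lambda$. At most $(8\eta+o(1))m^2$ pairs are missed, and $\eta$ is arbitrary. □

### 3.4 Closing a cycle

**Proof of Theorem 4.** Reversing all states of $A$ preserves Lemma 6(i) and Lemma 7. If $x$ arrives through a grey end, then $T_0x$ leaves through a black end. So, after reversing $A$ if necessary, at least $|A|/2-o(m)$ states of $A$ arrive through a black end.

For a point $p$, let $x(p)$ be the state of $H$ that contains $y(p)$. Let $B$ be the set of states of $G$ contained in states of $A$. Then $|T_0B\setminus B|=o(m)$.

For a chord $pq\notin W$ we have $T_0x(p)=T_1x(q)$. By Lemma 6(i), $x(p)\in A$ therefore implies $x(q)\in A$, with $o(m)$ exceptions. Hence $|\mathrm{in}(B)|\ge|A|/4-o(m)$. By Lemma 3, there is a constant $\delta>0$ such that at least $\delta m$ chords of $W$ have both points in
$$Q=\{p:\ p\text{ is a point of }W,\ x(p)\in A\}.$$

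Since $W$ spans no arc, distinct points of $Q$ lie on distinct arcs of $H$. Suppose that Lemma 7 gives a walk from $x(q)$ to $x(p)$. Its portion between $q$ and $p$ leaves $q$ through a grey end and enters $p$ through a black end. Contracting $pq$ turns this portion into an alternating cycle of weight at most $\Lambda$.

Thus $Q$ contains only $o(m^2)$ idle pairs. By (c), some chord of $W$ is not idle. So $G$ has an alternating cycle of weight at most $\Lambda$, which is the desired contradiction. □

### 3.5 Back to permutations

Given a signing $\sigma$ and a set $U$ of elements, keep as points of $\Gamma(\sigma)$ only the extremities of $U$. Discard the cycles without points and contract the chords of $U$. Call the result $D(\sigma,U)$. Then
$$\nu(\Gamma(\sigma)/U)=\nu(D(\sigma,U))+\#\{\text{cycles of }\Gamma(\sigma)\text{ with no extremity of }U\}.\tag{1}$$

**Corollary 1** *Fix $\varepsilon>0$, and let $\pi$ be as in Theorem 2 or Theorem 3. For large $n$, with probability at least $1-e^{-n}$, every signing $\sigma$ of $\pi$ and every $U$ with $|U|\ge\varepsilon n$ satisfy
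$$\nu(D(\sigma,U))\ge(2-\varepsilon)|U|/\log n.$$*

**Proof.** Consider any three perfect matchings of $2N$ points: black edges, grey edges and chords. Call the triple *bad* if the inequality fails for some set $U$ of at least $\varepsilon n$ chords, after flipping some set $F$ of other chords. This notion is invariant under isomorphism.

First fix the black and grey matchings, and let the chords be uniform. There are at most $9^N$ choices for the point sets of $F$ and $U$. Given these sets and the chords outside $U$, the frame is fixed and the chords of $U$ are uniform. By Theorem 4, the triple is bad with probability $e^{-\omega(n)}$. By Remark 1, this remains true if we condition the chords to form one cycle with the grey edges.

The relabelings that preserve the grey matching act transitively on such chord matchings. So the same bound holds if the chords are fixed and the black matching has any law invariant under these relabelings.

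For a uniform signed permutation, the law of the black matching is at most $N$ times the uniform law, which is invariant.

For $t$ random reversals, compare with the double-cut-and-join process [17]. It starts with the black edges parallel to the grey ones. At each step it picks a uniform pair of black edges and rejoins them in one of the two other ways at random. Its law is invariant. A reversal always makes one particular choice, so the law under reversals is at most $2^t$ times this law. Both $N$ and $2^t$ are $e^{O(n)}$. □

## 4 Uniformly Random Permutations

The upper estimates all come from one dual solution.

**Lemma 8** *Fix $\delta\in(0,1)$ and put $L=\lfloor(1-\delta)\log n\rfloor$. Let $\sigma$ be a uniformly random signed permutation, and let $U$ be a fixed set of $u$ elements. Then, uniformly in $U$ and $x$,
$$\Pr\big(\tilde\nu(\Gamma(\sigma)/U)\ge(2u+x)/L\big)\le2^{-x+o(n)}.$$*

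**Proof.** By Remark 1, we may take the black matching to be uniform.

Call a simple cycle *nearly alternating* if its colors alternate at all its nodes but at most one. Its *order* is the number of its nodes that belong to $U$. Every closed alternating walk contains such a cycle, namely a shortest closed subwalk. Every cycle contains a black edge.

Expose the black edges one at a time, always matching the first free extremity $p$ to a uniformly chosen free extremity $q$. If the new edge $e$ completes a nearly alternating cycle of order less than $L$, let $z_e$ be $L$ minus the least such order. Otherwise let $z_e=0$.

Follow a path from $p$ along exposed edges. At a node of $U$ there are at most two alternating continuations and at most one other. At any other node the continuation is forced, and the path cannot continue from a free extremity. Hence $O((j+1)2^j)$ choices of $q$ complete a nearly alternating cycle of order $j$.

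When $2i$ extremities are free, the conditional expectation of $2^{z_e}$ is therefore at most $1+O(L^22^L/i)$. Multiplying over all steps,
$$\mathrm E\,2^{\sum z_e}\le\exp\big(O(n^{1-\delta}\log^3n)\big)=2^{o(n)}.$$

Give each edge weight $1/2$ for each of its ends at a node of $U$, and add $z_e$ to each black edge $e$. Considering its last exposed edge shows that every nearly alternating cycle weighs at least $L$. So $\tilde\nu\le(2u+\sum z_e)/L$, and Markov's inequality completes the proof. □

**Proof of Theorem 3.** (i) The expected number of adjacencies is $O(1)$. Corollary 1, with $U$ the set of singletons, gives $c^*(\pi)\ge(2-\varepsilon)n/\log n$. Lemma 8, with $U=\{1,\dots,n\}$, gives $\tilde c(\pi)\le(2+\varepsilon)n/\log n$. For each fixed $\varepsilon$, these bounds fail with probability $O(1/n)$. Since $0\le c^*\le\tilde c\le N$, the estimates also hold in expectation.

For the comparison we need the integer optimum. By Lemma 8 with $U=\emptyset$, the expected number of signings of $\pi$ with at least $(1+\delta)n/L$ cycles is at most $2^{-\delta n+o(n)}$. So whp $c(\pi)\le(1+o(1))n/\log n$.

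Conversely, start with the canonical signs and with $U$ equal to the set of singletons. The graph $D(\sigma,U)$ has $2|U|$ arcs. As long as $|U|\ge\varepsilon n$, Corollary 1 shows that it has an alternating cycle with at most $2\log n/(2-\varepsilon)$ arcs. Sign the elements on this cycle so that it becomes a cycle of $\Gamma(\sigma)$, and remove them from $U$. Cycles obtained earlier are unaffected. Letting $\varepsilon\to0$, we obtain $(1-o(1))n/\log n$ cycles.

This proves (i). By Theorem 1, whp
$$N-d(\pi)=c(\pi)+a=(1+o(1))n/\log n.\tag{2}$$

(ii) Fix $\varepsilon<1/2$. By (1) and Corollary 1, whp every node $\tau$ with at most $(1/2-\varepsilon)n$ signs satisfies
$$\nu(G_\tau)\ge(2-\varepsilon)(1/2+\varepsilon-o(1))\,n/\log n\ge(1+\varepsilon)n/\log n.$$
By (2), both of its bounds are at most $d(\pi)-1$. So it is branched on.

(iii) Every node of this run signs exactly the singletons in $\{1,\dots,s\}$, for some $s$. Adding the canonical signs gives a signing of $\{1,\dots,s\}$, and distinct nodes give distinct signings. By (2), whp every promising node then satisfies
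$$\tilde\nu\big(\Gamma(\sigma)/\{s+1,\dots,n\}\big)\ge(1-\delta)n/\log n\ge(1-3\delta)n/L.$$
Apply Lemma 8 with $u=n-s$ and $x=2s-n-3\delta n$. The expected number of signings of $\{1,\dots,s\}$ that satisfy this inequality is at most
$$\min\{2^s,\ 2^{n-s+3\delta n+o(n)}\}\le2^{n/2+2\delta n}.$$
Sum over $s$, and apply Markov's inequality and Lemma 1. Since $\delta$ is arbitrary, (iii) follows. □

## 5 Above the Threshold

### 5.1 The graph of the reversals

Let $t=\lfloor\kappa n\rfloor$. We use the coupling of [2]. Label the initial black edges $0,\dots,n$ from left to right. During a reversal, uncut edges carry their labels with them, and each new edge takes the label of the cut edge in the same position.

The $t$ pairs of labels that are cut are independent and uniform, and they determine the reversals. They form a random multigraph $\mathcal R$ on $\{0,\dots,n\}$, whose vertices we identify with the slots. Let $c_0$ be its number of components.

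For a set $F$ of elements, let $\sigma_F$ be the result of applying the reversals to the identity with the elements of $F$ negated. Every signing of $\pi$ has this form. The *link* of element $i$ is the pair of slots $\{i-1,i\}$. Let $\mathcal R_F$ be $\mathcal R$ together with the links of $F$.

At every time, the black edges labeled by a component of $\mathcal R_F$ cover exactly the extremities of its slots. So each component is a union of cycles. At time 0, each component is a single cycle.

Put $\ell=\lceil\log^2n\rceil$. A step is *short for $F$* if, in the process leading to $\sigma_F$, it splits off a cycle with fewer than $\ell$ black edges. Let $s(F)$ be the number of such steps.

**Lemma 9** *If $\mathcal R_F$ has $c_F$ components, then $\mathrm{cyc}(\sigma_F)\le c_F+s(F)+N/\ell$.*

**Proof.** Measure cycles and components by their numbers of slots, and put $\varphi(x)=\max\{1-x/\ell,0\}$. Let $\Psi$ be the sum of $\varphi$ over the cycles minus its sum over the components. Initially $\Psi=0$.

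The function $\varphi(x)+\varphi(y)-\varphi(x+y)$ takes values in $[0,1]$, is nonincreasing in each variable, and vanishes when $x,y\ge\ell$. A step that joins two components merges two cycles no larger than these components, so it does not increase $\Psi$. A step inside a component increases $\Psi$ only if it is short, and then by at most 1.

Hence $\Psi\le s(F)$ at the end. The claim follows from $1-x/\ell\le\varphi(x)\le1$. □

### 5.2 The integer optimum

Assume $\kappa>1/2$ and put $h=\sqrt{\log n}$. Whp the largest component of $\mathcal R$ has $(\theta+o(1))n$ vertices, and so has the union of all components with more than $h$ vertices [12].

Call an element *deep* for a graph on the slots if both slots of its link lie in components with more than $h$ vertices. The law of $\mathcal R$ is invariant under permutations of the slots. So whp $(\theta^2+o(1))n$ elements are deep for $\mathcal R$, and $(\theta^2+o(1))n$ have both slots in the largest component. Also, whp only $o(n)$ links lie within one component of size at most $h$.

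**Lemma 10** *Whp every signing $\sigma$ of $\pi$ satisfies $\mathrm{cyc}(\sigma)\le c_0+(\theta^2+o(1))n/\log n$.*

**Proof.** Whatever the past, at most $N\ell$ pairs of black edges make the next step short for $F$. Fix $F$ and a set $I$ of $k$ steps, and condition on the label pairs of all other steps. The probability that all steps of $I$ are short for $F$ is then at most $(2\ell/n)^k$. For $k=\Theta(n/\log n)$,
$$\binom tk(2\ell/n)^k\le2^{-(1-o(1))k\log n}.\tag{3}$$
A union bound over the $2^n$ sets $F$ shows that whp $s(F)\le2n/\log n$ for all $F$.

Suppose that $\mathrm{cyc}(\sigma_F)\ge c_0+(\theta^2+\varepsilon)n/\log n$. Put $j=c_0-c_F$ and $k=\lceil(\theta^2+\varepsilon/2)n/\log n\rceil$. Lemma 9 gives $s(F)\ge j+k$, so $j\le2n/\log n$.

The links of $F$ that join different components of $\mathcal R$ meet at most $2j$ components. A component of size at most $h$ meets at most $2h$ links. Hence all but $4hj+o(n)=o(n)$ elements of $F$ are deep for $\mathcal R$.

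Let $I$ be a set of $k$ steps that are short for $F$. Deleting their edges from $\mathcal R$ moves at most $2hk=o(n)$ vertices into components of size at most $h$. So there is a deterministic sequence $\delta_n\to0$ such that, whp, every such pair $(I,F)$ has the following two properties:

- at most $(\theta^2+\delta_n)n$ elements are deep for $\mathcal R-I$;
- at most $\delta_nn$ elements of $F$ are not deep for $\mathcal R-I$.

Now fix $I$ and condition on the label pairs of the other steps. This determines $\mathcal R-I$, and leaves at most $2^{(\theta^2+o(1))n}$ candidates for $F$. By (3), the probability that a suitable pair $(I,F)$ exists is at most $2^{-(\varepsilon/2-o(1))n}$. □

### 5.3 The search tree

**Proof of Theorem 2(ii).** Each step creates a black edge between two consecutive elements $i,i+1$ with probability $O(1/n)$. So whp the set $E$ of elements ever involved in such an edge has size $O(\log n)$.

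A non-singleton outside $E$ is incident with a black edge that was never cut. It therefore has its canonical sign in $\sigma_\emptyset$, and one of its slots is isolated in $\mathcal R$. In particular, the set $U_0$ of singletons with both slots in the largest component has size $(\theta^2+o(1))n$.

Consider a node $\tau$ whose signs outside $U_0$ agree with $\sigma_\emptyset$. Let $U$ be the unsigned part of $U_0$. Then $\tau$ and the canonical signs extend to some $\sigma_F$ with $F\subseteq U_0\cup E$. The graph $\mathcal R_F$ has at least $c_0-|E|$ components, and only one of them contains extremities of $U$. By (1) and Corollary 1, if $|U|\ge\varepsilon n$ then
$$\nu(G_\tau)\ge c_0-|E|-1+(2-\varepsilon)|U|/\log n.\tag{4}$$
On the other hand, Theorem 1 and Lemma 10 give
$$N-d(\pi)\le c_0+(\theta^2+o(1))n/\log n.\tag{5}$$
Taking $U=U_0$ proves the claim about the root.

Now fix $\varepsilon<\theta^2/2$. If $\tau$ signs at most $(\theta^2/2-\varepsilon)n$ elements of $U_0$, then (4) is at least $c_0+(\theta^2+\varepsilon)n/\log n$. By (5), the node is branched on.

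Descend from the root, taking both children when the branching element lies in $U_0$, and otherwise the child that agrees with $\sigma_\emptyset$. We reach at least $2^{\lfloor(\theta^2/2-\varepsilon)n\rfloor}$ distinct nodes. □

## 6 Below the Threshold

Assume $\kappa<1/2$. Whp every component $K$ of $\mathcal R$ has $O(\log n)$ vertices and at most one cycle, and the unicyclic components have at most $\log n$ vertices in total [12]. Component sizes have exponential tails, so whp also $\sum_K|K|^3\le N\log\log n$. A tree component is a single cycle of $\Gamma(\sigma_\emptyset)$, because all its steps are merges.

We construct a signing $\sigma$ and a dual solution of value $\mathrm{cyc}(\sigma)$. We then show that $\sigma$ can be sorted by $N-\mathrm{cyc}(\sigma)$ reversals.

### 6.1 An optimal dual solution

Let $\mathcal H$ be the multigraph whose nodes are the components of $\mathcal R$ and whose edges are the $n$ links. The *cost* of a subgraph is the sum of $1/|K|$ over its nodes. A *ring* is a cycle of $\mathcal H$ of cost at most 4. Let $X$ be the set of elements whose links lie on rings of length 1 or 2.

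**Lemma 11** *Whp no connected subgraph of $\mathcal H$ of cost at most 8 contains two cycles, no ring passes through a unicyclic component, and $|X|=o(\log n)$.*

**Proof.** Condition on the isomorphism type of $\mathcal R$. Its vertices are then assigned to the slots uniformly. Any $j=O(\log n)$ given distinct pairs of vertices are all links with probability at most $(3/N)^j$. Put $\lambda=6\log\log n$. Since $e^{-y}\le1/y$,
$$\chi:=\frac3N\sum_K|K|^2e^{-\lambda/|K|}\le\frac12.$$

A connected graph with two cycles contains a path $K_1,\dots,K_v$ and two further edges between nodes of this path. If the cost is at most 8, then $v=O(\log n)$ and $1\le e^{8\lambda}\prod_ie^{-\lambda/|K_i|}$. The ends of the path links can be chosen in at most $\prod_i|K_i|^2$ ways, and those of the two further links in $O(\log^8n)$ ways. So the expected number of these subgraphs is
$$O\Big(e^{8\lambda}N^{-1}\log^8n\sum_v\chi^v\Big)=o(1).$$

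In the same way, the expected number of rings through unicyclic components is $O(e^{4\lambda}N^{-1}\log^2n)=o(1)$. Finally, $\mathrm E|X|=O\big((N^{-1}\sum_K|K|^2)^2\big)=O((\log\log n)^2)$. □

In particular, the rings are node-disjoint. We weight the edges of $\Gamma(\sigma_\emptyset)$ as follows.

- In a component that lies on no ring, each cycle receives total weight 1, spread uniformly.
- A component on a ring is a single cycle, which the two extremities used by the ring cut into two paths. Each path receives total weight $1/2$, spread uniformly, except in the next case.
- Suppose that the ring is a loop and each of the two paths has end edges of different colors. Then flipping the element of the loop splits the cycle in two. In this case each path receives total weight 1, spread uniformly.

Let $\sigma$ be obtained from $\sigma_\emptyset$ by making all the flips of the third case. The total weight is $\mathrm{cyc}(\sigma)$, and each edge of a component $K$ weighs at least $1/(4|K|)$.

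Put $G^\circ=\Gamma(\sigma_\emptyset)/\{1,\dots,n\}$. A walk in $G^\circ$ *switches* at element $i$ if it passes from an edge incident in $\Gamma(\sigma_\emptyset)$ with one extremity of $i$ to an edge incident with the other.

**Lemma 12** *Whp every closed alternating walk of $G^\circ$ weighs at least 1, and those of weight exactly 1 switch only at elements of $X$.*

**Proof.** Consider a closed alternating walk of weight at most 1. If it never switches, it covers a cycle of $\Gamma(\sigma_\emptyset)$ and weighs at least 1.

Otherwise, the components it visits and the links at which it switches form a connected subgraph of $\mathcal H$ of cost at most 4. If a node of this subgraph had degree 1, the walk would cover a whole cycle there and at least one edge elsewhere. It would then weigh more than 1. So, by Lemma 11, the subgraph is a ring.

The walk covers at least one of the two paths in each node of the ring. Hence the ring has length 1 or 2. The weight is at least 1 if the length is 2, or if the ring is a loop of the third case. For any other loop, one path has two black ends and the other has two grey ends. The walk must then cover both, and again it weighs at least 1. □

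### 6.2 The cycle bound is attained

Arrange the slots $0,\dots,n$ around a circle. A cycle of $\Gamma(\sigma)$ is *trivial* if it has one slot. It is *oriented* if a traversal passes through two of its slots in opposite directions. Two cycles *interleave* if two slots of one separate two slots of the other.

The connected components of the interleaving relation are called *clusters*. They form a noncrossing partition of the slots. The following is the hurdle-free case of the Hannenhalli–Pevzner theorem. We apply it to $\sigma^{-1}$, which has the same distance and the same graph with the colors exchanged.

**Theorem 5** *([10]) If every cluster other than a trivial cycle contains an oriented cycle, then $\sigma$ can be sorted by $N-\mathrm{cyc}(\sigma)$ reversals.*

**Lemma 13** *Whp the signing $\sigma$ satisfies the hypothesis of Theorem 5.*

**Proof.** Put $R=\lceil n^{1/4}\rceil$. Call a cycle *wide* if it has two slots at circular distance more than $R$. Every cycle of $\Gamma(\sigma)$ lies within a component of $\mathcal R$.

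Call a component *ordinary* if it is a tree and carries no loop of $\mathcal H$. An ordinary component is a single cycle of $\Gamma(\sigma)$. Whp only $O(\log^2n)$ edges of $\mathcal R$ lie in other components.

*All wide cycles lie in one cluster.* Otherwise, since the clusters do not cross, some circular interval $J$ with $R\le|J|\le N-R$ is a union of cycles. By Chernoff's bound, whp at least $\kappa R/4$ edges of $\mathcal R$ leave each interval of such a size. One of the edges leaving $J$ lies in an ordinary component, a contradiction.

*This cluster contains an oriented cycle.* The edges of $\mathcal R$ are exchangeable. So whp the first reversal lies in an ordinary component and has labels $i<j$ at circular distance more than $R$. It creates the black edges $i^+j^+$ and $(i+1)^-(j+1)^-$, so its cycle traverses slots $i$ and $j$ in opposite directions. All later steps in this component are merges, and merges preserve this property.

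*The remaining cycles.* Whp no $3R$ consecutive slots contain two distinct pairs, each lying within a component of $\mathcal R$. Indeed, given the component sizes, the expected number of such configurations is $O(NR^3(\log n/N)^2)=o(1)$. So a nontrivial cycle that is not wide has exactly two slots $i<j$, and any cycle interleaving with it is wide.

Suppose that such a cycle is not oriented. Then it has the black edge $(i+1)^-j^+$. If no cycle interleaved with it, the black edges would match the extremities of the elements $i+1,\dots,j$ among themselves. This is impossible in a permutation. So the cycle belongs to the cluster of the wide cycles. □

**Proof of Theorem 2(i).** By Lemmas 12 and 13 and Theorem 1, whp
$$d(\pi)\le N-\mathrm{cyc}(\sigma)\le N-\tilde\nu(G^\circ)\le b(\pi)-\tilde c(\pi)\le b(\pi)-c^*(\pi)\le d(\pi).$$
So equality holds throughout.

An optimal LP solution at a promising node $\tau$ has value at least $\mathrm{cyc}(\sigma)$. It is therefore optimal for $G^\circ$. All dual weights are positive, so by complementary slackness it saturates every edge and uses only walks of weight 1.

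If $\tau$ gives a singleton $i$ the sign opposite to its sign in $\sigma_\emptyset$, then every walk through $i$ switches there. By Lemma 12, $i\in X$. So a node can have two promising children only if it branches on an element of $X$. Hence there are at most $N2^{|X|}=n^{1+o(1)}$ promising nodes, and Lemma 1 completes the proof. □

## 7 Comparison with the Experiments

For $n=200$, the average running times reported in [5] are about 0.01, 1, 58 and 1680 seconds for $\kappa=1/4$, $1/2$, $1$ and $2$. This growth agrees qualitatively with Theorem 2. The exponent $\theta^2/2$ vanishes quadratically at the threshold and tends, as $\kappa\to\infty$, to the exponent $1/2$ of Theorem 3.

The factor 2 of Theorem 3 is not yet visible at the sizes tested. The relative error of the root bound is asymptotically $1/\log n$, which would be about 10% at $n=1000$. The gap observed there is about 2%, so the lower-order terms are still substantial.

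We have not treated $\kappa=1/2$, and we have not proved an upper bound matching Theorem 2(ii). The lower bounds concern branching on signs with the two relaxations of [5]. They leave open whether cutting planes or other branching disjunctions can do better above the threshold.

## References

[1] V. Bafna and P.A. Pevzner, "Genome Rearrangements and Sorting by Reversals", *SIAM Journal on Computing* 25 (1996) 272–289.

[2] N. Berestycki and R. Durrett, "A Phase Transition in the Random Transposition Random Walk", *Probability Theory and Related Fields* 136 (2006) 203–233.

[3] A. Caprara, "Sorting Permutations by Reversals and Eulerian Cycle Decompositions", *SIAM Journal on Discrete Mathematics* 12 (1999) 91–110.

[4] A. Caprara, "On the Tightness of the Alternating-Cycle Lower Bound for Sorting by Reversals", *Journal of Combinatorial Optimization* 3 (1999) 149–182.

[5] A. Caprara, G. Lancia and S.-K. Ng, "Sorting Permutations by Reversals through Branch-and-Price", manuscript (July 1999); *INFORMS Journal on Computing* 13 (2001) 224–244.

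[6] S.S. Dey, Y. Dubey and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Polytime", arXiv:2007.15192.

[7] S.S. Dey, M. Molinaro and J. Xu, "Probabilistic Analysis of Dual Decomposition on Two-Stage Stochastic Integer Programs", preprint, Optimization Online (2026).

[8] G. Elek and B. Szegedy, "A Measure-Theoretic Approach to the Theory of Dense Hypergraphs", *Advances in Mathematics* 231 (2012) 1731–1772.

[9] A. Frieze and W. Pegden, "Separating Subadditive Euclidean Functionals", arXiv:1501.01944.

[10] S. Hannenhalli and P.A. Pevzner, "Transforming Cabbage into Turnip: Polynomial Algorithm for Sorting Signed Permutations by Reversals", *Journal of the ACM* 46 (1999) 1–27.

[11] S. Hannenhalli and P.A. Pevzner, "To Cut ... or Not to Cut (Applications of Comparative Physical Maps in Molecular Evolution)", *Proceedings of the 7th Annual ACM-SIAM Symposium on Discrete Algorithms* (1996) 304–313.

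[12] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley (2000).

[13] S. Kakutani, "Random Ergodic Theorems and Markoff Processes with a Stable Distribution", *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951) 247–261.

[14] J. Kececioglu and D. Sankoff, "Exact and Approximation Algorithms for Sorting by Reversals, with Application to Genome Rearrangement", *Algorithmica* 13 (1995) 180–210.

[15] N. Linial and M. Simkin, "A Randomized Construction of High Girth Regular Graphs", arXiv:1911.09640.

[16] P.A. Loeb, "Conversion from Nonstandard to Standard Measure Spaces and Applications in Probability Theory", *Transactions of the American Mathematical Society* 211 (1975) 113–122.

[17] S. Yancopoulos, O. Attie and R. Friedberg, "Efficient Sorting of Genomic Permutations by Translocation, Inversion and Block Interchange", *Bioinformatics* 21 (2005) 3340–3346.
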